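# Minimax identification of outlying trajectories in functional data by penalized projection pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bali and Boente (2015) derived influence diagnostics for functional principal components, which are truncated at $q$ components and rely on robust estimators to prevent masking. This paper determines what any diagnostic can achieve. A trajectory is compared with $n$ others, a fraction $\epsilon$ of which may have been replaced after inspection of the sample. The false alarm probability is $e^{-L}$, where $L\ge\log n$, and both $\epsilon$ and $L/n$ are below a small constant. Consider Gaussian processes with unknown mean and eigenfunctions, and eigenvalues $\lambda_j$ with decay of polynomial type. We show that the smallest identifiable additive anomaly has squared truncated Mahalanobis norm of order $L+\sqrt{qL}+\epsilon q$ if $q\le n$, and $(\lambda_n/\lambda_q)(\sqrt{nL}+\epsilon n)$ if $q>n$. One projection-pursuit rule attains these orders for all $q$, and no rule improves on them, even if the eigenvalues are known. A second rule controls false alarms at every atomless elliptical distribution of infinite rank, with no moment conditions. Under the same eigenvalue condition, it attains the same orders, up to a scale factor, for anomalies lying in a dyadic band of components.

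*AMS subject classifications:* 62G35, 62H25, 62R10

*Keywords:* Elliptical distribution; Functional data; Mahalanobis distance; Masking; Minimax testing; Projection pursuit

## 1. Introduction

In multivariate analysis, atypical observations are usually identified by their Mahalanobis distances. These are computed from robust estimators, as in Rousseeuw and van Zomeren [23], so that outliers neither hide each other (masking) nor make regular points look atypical (swamping). Davies and Gather [11] and Becker and Gather [4,5] proposed to compare such rules through their masking breakdown point and the largest outlier that they fail to identify.

For functional data, the Mahalanobis distance of a regular trajectory is infinite and has to be regularized. Bali and Boente [1] obtained the influence function of the projection-pursuit principal components of Bali et al. [2] and turned it into diagnostic measures based on the first $q$ components. They pointed to the lack of a robust functional Mahalanobis distance as the main obstacle to detecting general outliers.

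Several proposals have appeared since. Truncated distances were studied by Galeano et al. [14] and Mayrhofer et al. [20], and penalized ones by Berrendero et al. [6] and Oguamalam et al. [22]. Bočinec et al. [7] regularized the outlyingness of Stahel [24] and Donoho [12]. The guarantees available for these methods concern mainly consistency and breakdown at a fixed level of regularization. To our knowledge, it is not known how small an anomaly can be identified, how many components can be used, or whether masking can be avoided when their number grows.

In this paper, we answer these questions up to constant factors, for Gaussian processes whose eigenvalues have decay of polynomial type. Let $\epsilon$ be the fraction of replaced trajectories and $e^{-L}$ the false alarm probability, with $L\ge\log n$ and with $\epsilon$ and $L/n$ small. The critical squared Mahalanobis norm of an additive anomaly, truncated at $q$ components, is of order

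$$
r_n(q)=\begin{cases}L+\sqrt{qL}+\epsilon q, & q\le n,\\[4pt] \dfrac{\lambda_n}{\lambda_q}\left(\sqrt{nL}+\epsilon n\right), & q>n.\end{cases}\tag{1}
$$

The part $L+\sqrt{qL}$ is the classical order for a known distribution, see Baraud [3]. The term $\epsilon q$ is the masking that no robust method can remove. The second line is a resolution limit imposed by the sample size.

The upper bound does not follow from optimal robust estimation. In dimension $q$, the best relative error of a scatter estimator has order $\sqrt{q/n}+\epsilon$, see Chen et al. [9]. Inserting this bound into a squared distance of size $q$ produces a term $q^{3/2}/\sqrt n$, which is absent from (1). We use instead the curvature of the level sets of a smooth penalized $M$-scale. The lower bound rests on a chain of small rotations, which passes the excess energy of the anomaly from one band of components to the next.

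We also consider the elliptical model of [1]. In infinite dimension, the random scale of each trajectory can be recovered accurately enough to remove the effect of heavy tails. This yields a rule whose false alarm bound holds for every radial distribution. Under the same eigenvalue condition, it attains (1), up to a scale factor, for anomalies in a dyadic band.

Section 2 introduces the model and recalls some inequalities. The results are stated in Section 3, and Section 4 discusses their meaning for influence diagnostics. Section 5 contains final comments. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Elliptical processes and distances

Let $\mathcal H$ be a separable Hilbert space, and write $(u\otimes v)w=\langle v,w\rangle u$. Regular trajectories are independent copies of

$$
Y=\mu+SG,\qquad G\sim N(0,\boldsymbol\Gamma),\qquad \boldsymbol\Gamma=\sum_{j\ge1}\lambda_j\,\phi_j\otimes\phi_j. \tag{2}
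$$

Here the $\phi_j$ are orthonormal, $\lambda_1\ge\lambda_2\ge\dots>0$ are summable, and $S>0$ is independent of $G$. By Boente et al. [8], these are the elliptical distributions of infinite rank with no atom at $\mu$. The Gaussian case is $S=1$.

For $q\ge1$ and $\tau>0$, define

$$
D_q^2(h)=\sum_{j\le q}\frac{\langle h,\phi_j\rangle^2}{\lambda_j},\qquad \|h\|_\tau^2=\langle h,(\boldsymbol\Gamma+\tau I)^{-1}h\rangle,\qquad d(\tau)=\sum_{j\ge1}\frac{\lambda_j}{\lambda_j+\tau}.
$$

The dyadic band ending at $q$ is $\mathcal H_q=\operatorname{span}\{\phi_j:q/2<j\le q\}$. Decay of polynomial type means the following.

**A.** There exists $\kappa$ such that $\sum_{j\ge q}\lambda_j\le\kappa q\lambda_q$ and $\lambda_q\le\kappa\lambda_{2q}$ for all $q$.

This holds, for instance, if $\lambda_j\asymp j^{-a}$ with $a>1$. It implies

$$
q/2\le d(\lambda_q)\le(1+\kappa)q,\qquad q\lambda_q\le\kappa^2(k/q)^{1/\kappa}\,k\lambda_k\quad(k\le q). \tag{3}
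$$

The first bounds are immediate. For the last one, note that $t_q=\sum_{j\ge q}\lambda_j$ satisfies $t_{q+1}\le\{1-1/(\kappa q)\}t_q$ and $q\lambda_q/\kappa\le t_q\le\kappa q\lambda_q$.

### 2.2. Identification rules

A rule is a Borel map $\psi:\mathcal H^{n+1}\to[0,1]$, where $\psi(x_0,\dots,x_n)$ is the probability of declaring $x_0$ atypical. Fix an integer $m\ge0$ and put $\epsilon=m/n$. Let $\psi^+$ and $\psi^-$ be the supremum and the infimum of $\psi$ over all replacements of at most $m$ of $x_1,\dots,x_n$. Both are universally measurable.

Let $\mathbf Y=(Y_0,\dots,Y_n)$ be a sample from (2). For a non-random $h\in\mathcal H$, let $\mathbf Y^h=(Y_0+h,Y_1,\dots,Y_n)$. Then $\mathbb E\psi^+(\mathbf Y)$ is the false alarm probability under the worst swamping, and $\mathbb E\psi^-(\mathbf Y^h)$ is the power under the worst masking. Other anomalies in the sample count among the $m$ replacements.

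The letters $c$ and $C$ denote small and large positive constants, whose values may change. We work in the range

$$
n\ge C,\qquad 0\le\epsilon\le c,\qquad \log n\le L\le cn. \tag{4}
$$

With error probabilities $e^{-L}$ and $L=2\log n$, all trajectories can be examined in turn with a total error probability $O(1/n)$.

### 2.3. Probability inequalities

We use the following known results.

**P1** (see [16]). If $f$ is 1-Lipschitz and $\xi$ is Gaussian with covariance operator of norm at most 1, then $\operatorname{var}f(\xi)\le1$ and $\mathbb P(|f(\xi)-\mathbb Ef(\xi)|>t)\le2e^{-t^2/2}$.

**P2** (see [10,15]). Let $\xi_1,\dots,\xi_N$ be independent $N(0,\boldsymbol\Sigma)$, with $\|\boldsymbol\Sigma\|\le1$ and $\operatorname{tr}\boldsymbol\Sigma\le d$.

- With probability at least $1-e^{-t^2/2}$, $\ \sup_{\|\alpha\|=1}(\sum_k\langle\alpha,\xi_k\rangle^2)^{1/2}\le\sqrt N+\sqrt d+t$.
- If $d\le N$ and $1\le t\le N$, then $\|N^{-1}\sum_k\xi_k\otimes\xi_k-\boldsymbol\Sigma\|\le C\sqrt{(d+t)/N}$ with probability at least $1-e^{-t}$.
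- The least singular value of a standard Gaussian $k\times p$ matrix, $k\le p$, is at least $\sqrt p-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$.

**P3** (Maurey [19], Talagrand [25]). A standard Gaussian vector $Z$ is at distance at least $2t$ from a Borel set $\mathcal A$ with probability at most $e^{-t^2}/\mathbb P(Z\in\mathcal A)$. The same bound holds for the probability that a vector $Z$ with $n$ independent entries is at Hamming distance at least $t\sqrt n$ from $\mathcal A$.

## 3. Identification of an atypical trajectory

### 3.1. A penalized projection-pursuit rule

Let $N=\lfloor n/2\rfloor$ and $\chi(u)=u^2/(1+u^2)$. For a list $\mathbf v=(v_1,\dots,v_N)$ of elements of $\mathcal H$, define

$$
F_\tau(\alpha;\mathbf v)=\frac1N\sum_{k=1}^N\chi(\langle\alpha,v_k\rangle)+\tau\|\alpha\|^2,\qquad O_\tau(x;\mathbf v)=\sup\{\langle\alpha,x\rangle:F_\tau(\alpha;\mathbf v)\le\delta\}.
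$$

Thus $O_\tau(x;\mathbf v)$ is the largest ratio between a projection of $x$ and the penalized $M$-scale $s$ that solves $F_\tau(\alpha/s;\mathbf v)=\delta$. Put

$$
\widehat M_\tau=\operatorname*{median}_{k}\,O_\tau(v_k;\mathbf v),\qquad b_\tau=C_1\big(\sqrt L+\epsilon\widehat M_\tau\big),
$$

and call $\tau$ *admissible* if $\widehat M_\tau<c_1\sqrt n$. The absolute constants $\delta,c_1,C_1$ are chosen in the Appendix.

From the observed trajectories $X_0,\dots,X_n$, form the differences

$$
V_k=(X_k-X_{N+k})/\sqrt2,\qquad W_k=(X_0-X_k)/\sqrt2,\qquad 1\le k\le N.
$$

The rule $\psi_{\rm G}$ uses the list $\mathbf V=(V_1,\dots,V_N)$. It declares $X_0$ atypical if

$$
\operatorname*{median}_k\,O_\tau(W_k;\mathbf V)>\widehat M_\tau+b_\tau\quad\text{for some admissible }\tau .
$$

Its only inputs are $\epsilon$ and $L$. The first result needs no assumption on the decay of the eigenvalues.

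**Theorem 3.1.** *There are absolute constants $c,C$ such that, under (4), the following holds for every Gaussian distribution of the form (2).*

*(a) $\mathbb E\psi_{\rm G}^+(\mathbf Y)\le e^{-L}$.*

*(b) $\mathbb E\psi_{\rm G}^-(\mathbf Y^h)\ge1-e^{-L}$ whenever, for some $\tau$ with $d(\tau)\le cn$,*

$$
\|h\|_\tau^2\ge C\left\{L+\sqrt{d(\tau)L}+\epsilon\,d(\tau)\right\}.
$$

### 3.2. The minimax order

**Theorem 3.2.** *Let the distribution be Gaussian, with eigenvalues satisfying* **A**. *There are constants $c,C$, depending only on $\kappa$, such that under (4) the following holds for every $q\ge1$.*

*(a) The rule $\psi_{\rm G}$ satisfies $\mathbb E\psi^+_{\rm G}(\mathbf Y)\le e^{-L}$. It also satisfies $\mathbb E\psi_{\rm G}^-(\mathbf Y^h)\ge1-e^{-L}$ for every $h\in\mathcal H$ with $D_q^2(h)\ge C\,r_n(q)$.*

*(b) Consider the two requirements*

$$
\begin{aligned}
&\text{(i)}\quad \mathbb E\psi^+(\mathbf Y)\le e^{-L}\ \text{ and }\ \mathbb E\psi(\mathbf Y^h)\ge1/2,\\
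&\text{(ii)}\quad \mathbb E\psi(\mathbf Y)\le e^{-L}\ \text{ and }\ \mathbb E\psi^-(\mathbf Y^h)\ge1/2 .
\end{aligned}
$$

*For each of them, no rule satisfies it for all $\mu$, all orthonormal sequences $(\phi_j)$ and all $h\in\mathcal H_q$ with $D_q^2(h)\ge c\,r_n(q)$. This includes rules that depend on $q$ and on the eigenvalues.*

**Remark 3.1.** No equivariance is assumed in (b). By (ii), masking alone forces the term in $\epsilon$. By (i), a rule protected against swamping pays the same price even when the other trajectories are all regular. Hence no rule can adapt to the actual amount of contamination.

### 3.3. Elliptical processes

If the law of $S$ is unknown, a regular trajectory may be arbitrarily large. We therefore compare its outlyingness at two levels of penalization. The rule $\psi_{\rm E}$ has three steps.

1. Let $\mathbf U$ be the list of the $U_k=V_k/\|V_k\|$, with $0/0=0$. Let $\widehat\tau$ be the largest $\tau$ with $\operatorname{median}_kO_\tau(U_k;\mathbf U)\ge c_1\sqrt n$. If there is none, declare $X_0$ regular.
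2. Let $\widehat{\mathbf V}$ be the list of the $\widehat V_k=V_k/O_{\widehat\tau}(V_k;\mathbf U)$. Compute $\widehat M_\tau$, $b_\tau$ and the admissible values of $\tau$ from this list.
3. Declare $X_0$ atypical if, for more than half of the indices $k$, there are admissible $\tau,\tau'$ with

$$
O_\tau(W_k;\widehat{\mathbf V})\,(\widehat M_{\tau'}-b_{\tau'})>O_{\tau'}(W_k;\widehat{\mathbf V})\,(\widehat M_\tau+b_\tau). \tag{5}
$$

Step 1 uses spatial signs, as in Locantore et al. [17], and the normalization in Step 2 follows the idea of Tyler [26]. That radial factors can be estimated in high dimension was exploited by El Karoui [13].

Let $S_0$ be the radial factor of $Y_0$ and let $s$ satisfy $\mathbb P(S\le s)\ge3/4$. Put $\sigma^2=S_0^2+s^2$ and $e_\tau(h)=\|h\|_\tau^2/d(\tau)$.

**Theorem 3.3.** *There are absolute constants $c,C$ such that, under (4), the following holds for every distribution of the form (2).*

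*(a) $\mathbb E\psi_{\rm E}^+(\mathbf Y)\le e^{-L}$.*

*(b) $\mathbb E\{\psi_{\rm E}^-(\mathbf Y^h)\mid S_0\}\ge1-e^{-L}$ whenever there are $\tau,\tau'$ with $d(\tau),d(\tau')\in[CL,cn]$ and*

$$
e_\tau(h)\ge C\{e_{\tau'}(h)+\sigma^2\zeta\},\qquad \zeta=\epsilon+\sqrt{L/\min\{d(\tau),d(\tau')\}}.
$$

*(c) Under* **A**, *the conclusion of (b) holds for every $q$ and every $h\in\mathcal H_q$ with $D_q^2(h)\ge C\sigma^2r_n(q)$. In this part the constants, including those in (4), depend on $\kappa$.*

**Remark 3.2.** In the Gaussian case one may take $\sigma^2=2$. By Theorem 3.2(b), validity under all radial distributions then costs only a constant factor on the bands $\mathcal H_q$. The reason for the contrast in (b) is that adding to a trajectory a multiple of an independent copy of $G$ merely changes its radial factor.

## 4. Consequences for influence diagnostics

The standardized measures of [1, Section 5] are directly related to $D_q$. Evaluate them at the true parameters and write $z_j=\langle x-\mu,\phi_j\rangle/\sqrt{\lambda_j}$. They become $\mathrm{IM}_\phi^2=\sum_{j\ne k\le q}z_j^2z_k^2$ and $\mathrm{IM}_\lambda^2=\sum_{j\le q}(z_j^2-1)^2/2$, so that

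$$
\mathrm{IM}_\phi^2(x)+2\,\mathrm{IM}_\lambda^2(x)=\{D_q^2(x-\mu)-1\}^2+q-1 .
$$

Thus $D_q$ measures the joint standardized influence on the first $q$ directions and their sizes. Under the assumptions of Theorem 3.2, we obtain three conclusions.

First, the order $L+\sqrt{qL}$, available when the distribution is known, can be attained from the data exactly when

$$
q=O\big(\min\{n,\;L/\epsilon^2\}\big).
$$

This follows from (1) and, for $q>n$, from (3).

Second, for $L/\epsilon^2\le q\le n$, the average squared standardized score $D_q^2(h)/q$ has to be at least of order $\epsilon$. In this range, a larger sample does not help.

Third, the resolution is finite. Suppose that $\lambda_j\asymp j^{-a}$ and $L=2\log n$. Since $\|h\|^2\asymp\lambda_qD_q^2(h)$ on $\mathcal H_q$, the critical size in every band with $q>n$ is

$$
\|h\|^2\asymp n^{1/2-a}\sqrt{\log n}+\epsilon\,n^{1-a}.
$$

For the eigenvalues of Brownian motion, this is $n^{-3/2}\sqrt{\log n}+\epsilon/n$. With a known distribution, the critical size would tend to zero as $q\to\infty$.

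## 5. Conclusions

For Gaussian processes satisfying **A**, and in the range (4), we have found the order of the smallest identifiable additive anomaly at every truncation level. One rule attains all these orders. For anomalies in a dyadic band, a modified rule retains them, up to the factor $\sigma^2$, under elliptical distributions with arbitrary tails.

The constants, including the tolerated contamination, have not been optimized and are not meant as practical cut-off values. The criterion $F_\tau$ need not be convex, and we do not provide an efficient algorithm. The lower bound uses replacements that depend on the examined trajectory, so it is not claimed for independent gross errors. It also treats the eigenfunctions as completely unknown, and prior knowledge of their smoothness may allow better results.

## Appendix

### A.1. Two lemmas on the outlyingness

Constants in A.1–A.3 are absolute unless otherwise stated. By the definition, $O_\tau(\cdot\,;\mathbf v)$ is a norm bounded by $\sqrt{\delta/\tau}\,\|\cdot\|$, and

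$$
t^{-1/2}O_\tau\le O_{t\tau}\le O_\tau\quad(t\ge1),\qquad O_\tau(x;t\mathbf v)=t^{-1}O_{\tau/t^2}(x;\mathbf v)\quad(t>0). \tag{A.1}
$$

In particular, $O_\tau$ and $\widehat M_\tau$ are continuous and non-increasing in $\tau$, and tend to zero as $\tau\to\infty$.

Let $|\alpha|_\tau^2=\langle\alpha,(\boldsymbol\Gamma+\tau I)\alpha\rangle$, so that $|\cdot|_\tau$ is dual to $\|\cdot\|_\tau$. Define $\tau_*$ by $d(\tau_*)=c_0n$. For independent $G_1,\dots,G_N\sim N(0,\boldsymbol\Gamma)$, let $\mathcal E$ be the event that

$$
\Big|\frac1N\sum_{k}\langle\alpha,G_k\rangle^2-\langle\alpha,\boldsymbol\Gamma\alpha\rangle\Big|\le\frac{|\alpha|_\tau^2}{10},\qquad \frac1N\sum_{k\in I}\langle\alpha,G_k\rangle^2\le\frac{|\alpha|_\tau^2}{10} \tag{A.2}
$$

for all $\alpha$, all $\tau\ge\tau_*$ and all sets $I$ with at most $\beta N$ elements.

It suffices to check (A.2) at $\tau_*$. Apply P2 to $(\boldsymbol\Gamma+\tau_*I)^{-1/2}G_k$. For the second inequality, take $t=\sqrt N/10$ and a union bound over at most $(e/\beta)^{\beta N}$ sets. This gives $\mathbb P(\mathcal E)\ge1-e^{-cn}$ for small absolute $c_0$ and $\beta$. Fix these two constants and put $\delta=\beta^2/600$.

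**Lemma A.1.1.** *Assume that $\mathcal E$ holds and $\tau\ge\tau_*$. Let $v_k=w_kG_k$ with $w_k\ge0$, where at most $\delta N/8$ weights lie outside $[1/\Lambda,\Lambda]$. The following holds with constants depending only on $\Lambda\ge1$.*

*(a) $c\|x\|_\tau\le O_\tau(x;\mathbf v)\le C\|x\|_\tau$.*

*(b) Let $\mathbf v'$ be obtained by replacing $l$ entries of $\mathbf v$ and multiplying the others by factors in $[e^{-\eta},e^{\eta}]$, where $l/N+\eta\le\delta/2$. Then*

$$
|O_\tau(x;\mathbf v')-O_\tau(x;\mathbf v)|\le C(l/N+\eta)\,O_\tau(x;\mathbf v).
$$

*(c) If all weights equal 1, except possibly one that equals 0, then $O_\tau(\cdot\,;\mathbf v)-c\|\cdot\|_\tau$ and $C\|\cdot\|_\tau-O_\tau(\cdot\,;\mathbf v)$ are convex.*

**Proof.** Write $F=F_\tau(\cdot\,;\mathbf v)$, $\mathcal K=\{F\le\delta\}$ and $t=|\alpha|_\tau$. Since $\chi(u)\le\min(1,u^2)$, (A.2) gives $F(\alpha)\le\delta/8+2\Lambda^2t^2$.

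Suppose that $\tau\|\alpha\|^2<t^2/2$. The mean of the $\langle\alpha,G_k\rangle^2$ then lies in $[0.4t^2,1.1t^2]$. More than $\beta N$ indices satisfy $|\langle\alpha,G_k\rangle|\ge t/2$, since otherwise this mean would be at most $t^2/10+t^2/4$. At most $\beta N/4$ indices satisfy $|\langle\alpha,G_k\rangle|>3t/\sqrt\beta$. Discarding also the exceptional weights, we find that, for every $\alpha$,

$$
\tau\|\alpha\|^2\ge\frac{t^2}2\qquad\text{or}\qquad \frac t{2\Lambda}\le|\langle\alpha,v_k\rangle|\le\frac{3\Lambda t}{\sqrt\beta}\ \text{ for at least }\frac{\beta N}2\text{ indices}. \tag{A.3}
$$

Hence $F\le\delta/4$ for $t\le\sqrt\delta/(4\Lambda)$, and $F\ge\beta/4>2\delta$ for $t\ge2\Lambda$. This proves (a).

Between these two radii, (A.3) and the identity $u\chi'(u)=2u^2/(1+u^2)^2$ show that the derivative of $F(e^{y}\alpha)$ at $y=0$ is at least a constant $\gamma>0$. Consequently, for $0\le\eta'\le\delta/2$,

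$$
e^{-\eta'/\gamma}\mathcal K\subset\{F\le\delta-\eta'\},\qquad \{F\le\delta+\eta'\}\subset e^{\eta'/\gamma}\mathcal K .
$$

Since $0\le\chi\le1$ and $0\le u\chi'(u)\le1$, passing to $\mathbf v'$ changes $F$ uniformly by at most $\eta'=l/N+\eta$. This proves (b).

For (c), take $\Lambda=1$. By (A.3), $F\ge\beta t^2/16$ for $t\le2$, so $\mathcal K$ lies in the ball $t^2\le16\delta/\beta$. For $\alpha$ in this ball, at most $16(1.1)t^2N\le\beta N/2$ indices have $|\langle\alpha,G_k\rangle|>1/4$. Let $I$ consist of these indices and the one with zero weight, if any. We have $-1/2\le\chi''\le2$ everywhere and $\chi''\ge1$ on $[-1/4,1/4]$. By (A.2), on this ball,

$$
F''(\alpha)(u,u)\ge\frac1N\sum_k\langle u,G_k\rangle^2-\frac3{2N}\sum_{k\in I}\langle u,G_k\rangle^2+2\tau\|u\|^2\ge\frac12|u|_\tau^2,
$$

while $|F''(\alpha)(u,u)|\le4|u|_\tau^2$ for every $\alpha$. Thus $\mathcal K$ is closed, bounded and convex.

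Given $x\ne0$, let $\alpha$ maximize $\langle\cdot,x\rangle$ on $\mathcal K$, so that $F(\alpha)=\delta$. Let $g$ be the gradient of $F$ at $\alpha$ for the inner product $[\cdot,\cdot]$ associated with $|\cdot|_\tau$. The Hessian bounds give $|\alpha|_\tau/2\le|g|_\tau\le4|\alpha|_\tau$, so $c\le|g|_\tau\le C$. With $g_0=g/|g|_\tau$, the Lagrange condition reads $\langle\cdot,x\rangle=\|x\|_\tau[\cdot,g_0]$. Taylor's formula gives

$$
\{u:[g,u]+2|u|_\tau^2\le0\}\subset\mathcal K-\alpha\subset\{u:[g,u]+|u|_\tau^2/4\le0\}.
$$

Let $\mathcal B_\varrho$ be the $|\cdot|_\tau$-ball with centre $\alpha-\varrho g_0$ and radius $\varrho$. These balls increase with $\varrho$, so the inclusions imply $\mathcal B_c\subset\mathcal K\subset\mathcal B_C$, with $c,C$ independent of $x$. The support function of $\mathcal B_\varrho$ is $y\mapsto\langle\alpha-\varrho g_0,y\rangle+\varrho\|y\|_\tau$, and it equals $O_\tau(x;\mathbf v)$ at $y=x$. Therefore each function in (c) has a linear minorant that touches it at $x$. Since $x$ was arbitrary, both are convex. □

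For each $k$, let $G_k'\sim N(0,\boldsymbol\Gamma)$ be independent of $(G_l)_{l\ne k}$. We consider two lists: (I) $v_k=G_k$, and (II) $v_k=G_k/\|G_k\|$, with $\operatorname{tr}\boldsymbol\Gamma=1$. In each case, let $M_\tau$ be the integral of $O_\tau(\cdot\,;\mathbf v)$ with respect to $N(0,\boldsymbol\Gamma)$. Put

$$
s_\tau(h)=\sqrt{d(\tau)+\|h\|_\tau^2}-\sqrt{d(\tau)}.
$$

**Lemma A.1.2.** *In each case, with probability at least $1-e^{-L}/4$, Lemma A.1.1 applies to $\mathbf v$ with an absolute $\Lambda$ and, for all $k$ and all $\tau\ge\tau_*$,*

$$
c\sqrt{d(\tau)}\le M_\tau\le C\sqrt{d(\tau)},\qquad |O_\tau(G_k;\mathbf v)-M_\tau|+|O_\tau(G_k';\mathbf v)-M_\tau|\le C\sqrt L. \tag{A.4}
$$

*In case (I), given non-random $h_1,\dots,h_N$ and two values of $\tau\ge\tau_*$, we may also require that, at those values and for all $k$,*

$$
c\,s_\tau(h_k)-C\sqrt L\le O_\tau(G_k'+h_k;\mathbf v)-M_\tau\le C\,s_\tau(h_k)+C\sqrt L. \tag{A.5}
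$$

**Proof.** In case (II), $\mathbb E\|G\|^2=1$ and $\mathbb Ee^{-t\|G\|^2}\le(1+2t)^{-1/2}$. Hence $\mathbb P(\|G\|\notin[1/\Lambda,\Lambda])\le\delta/20$ for an absolute $\Lambda$. With probability at least $1-e^{-cn}$, there are then at most $\delta N/10$ exceptional weights. So, in both cases, with probability at least $1-e^{-cn}$, Lemma A.1.1 applies to $\mathbf v$ and to every list obtained by setting one entry to zero.

Let $O_\tau^{(k)}$ and $M_\tau^{(k)}$ correspond to the list with $v_k$ set to zero. They depend only on $(G_l)_{l\ne k}$. Condition on a value of these variables for which $O_\tau^{(k)}$ has, for all $\tau\ge\tau_*$, property (a) of Lemma A.1.1 and, in case (I), property (c). Since $\sqrt{2d(\tau)/\pi}\le\mathbb E\|G\|_\tau\le\sqrt{d(\tau)}$, we have $M_\tau^{(k)}\asymp\sqrt{d(\tau)}$.

Divide $[\tau_*,\infty]$ into at most $C\sqrt n$ intervals, on each of which $M_\tau^{(k)}$ varies by at most 1. Apply P1 at their endpoints to $O_\tau^{(k)}(G_k)$ and $O_\tau^{(k)}(G_k')$. Monotonicity in $\tau$ extends the bounds to all $\tau\ge\tau_*$. As $L\ge\log n$, we obtain (A.4) for $O^{(k)}_\tau$ and $M^{(k)}_\tau$, except with probability $e^{-L}/(20N)$.

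Every even convex function $\Phi$ satisfies

$$
\mathbb E\Phi(G+h)=\tfrac12\mathbb E\{\Phi(G+h)+\Phi(G-h)\}\ge\mathbb E\Phi(G).
$$

Apply this to the two functions in Lemma A.1.1(c). It shows that the conditional mean of $O^{(k)}_\tau(G_k'+h)-M_\tau^{(k)}$ lies between $c$ and $C$ times $\mathbb E\|G+h\|_\tau-\mathbb E\|G\|_\tau$. By the variance bound in P1, this difference is within 1 of $s_\tau(h)$. Another use of P1 gives (A.5) for $O^{(k)}_\tau$ and $M_\tau^{(k)}$, with the same exceptional probability.

Finally, Lemma A.1.1(b) shows that $O_\tau^{(k)}$ and $O_\tau(\cdot\,;\mathbf v)$ differ by a factor $1+O(1/N)$, and hence so do their integrals. Since $M_\tau\le C\sqrt n$, this error is absorbed in the constants. A union bound over $k$ completes the proof. □

### A.2. Proof of Theorem 3.1

We allow for a perturbation that will be needed in A.3. Work on the event of Lemma A.1.2, case (I). Suppose that $\widehat M_\tau$ and $b_\tau$ are computed from a list $\widehat{\mathbf v}$ such that, for all but $m$ indices,

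$$
\widehat v_k=\omega_kG_k,\qquad |\log\omega_k|\le C_2\big(\epsilon+\sqrt{L/n}\big). \tag{A.6}
$$

The constants are fixed in the order $c_1,C_2,C_1$, followed by those in (4) and in the theorems.

Write $\widehat O_\tau=O_\tau(\cdot\,;\widehat{\mathbf v})$ and $u_\tau=\sqrt L+\epsilon M_\tau$. For $\tau\ge\tau_*$, we have $(\epsilon+\sqrt{L/n})M_\tau\le Cu_\tau$. By Lemma A.1.1(b) and (A.4), every $\widehat O_\tau(G_k')$ is within $Cu_\tau$ of $M_\tau$. The same holds for all but $m$ of the $\widehat O_\tau(\widehat v_k)$, and so

$$
|\widehat M_\tau-M_\tau|\le Cu_\tau. \tag{A.7}
$$

For small $\epsilon$, it follows that $\sqrt L+\epsilon\widehat M_\tau$ is within a factor 2 of $u_\tau$. We can therefore choose $C_1$ so that

$$
|\widehat O_\tau(G_k')-\widehat M_\tau|\le b_\tau\le Cu_\tau\qquad\text{for all $k$ and all }\tau\ge\tau_*. \tag{A.8}
$$

In the same way, at the prescribed values of $\tau$, (A.5) gives

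$$
c\,s_\tau(h_k)-Cu_\tau\le\widehat O_\tau(G_k'+h_k)-\widehat M_\tau\le C\,s_\tau(h_k)+Cu_\tau. \tag{A.9}
$$

By (A.7) and (4), $\widehat M_{\tau_*}\ge M_{\tau_*}/2$, which exceeds $c_1\sqrt n$ if $c_1$ is small. Thus every admissible $\tau$ exceeds $\tau_*$. Conversely, (A.4) and (A.7) show that $\tau$ is admissible if $d(\tau)\le cn$. All these statements hold simultaneously for all lists satisfying (A.6).

Now take $G_k=(Y_k-Y_{N+k})/\sqrt2$, $G_k'=(Y_0-Y_k)/\sqrt2$ and $h_k=h/\sqrt2$. Call $k$ *unaffected* if neither $Y_k$ nor $Y_{N+k}$ has been replaced. All but $m$ indices are unaffected, and for them $V_k=G_k$ and $W_k=G_k'+h_k$.

For $h=0$, part (a) follows from (A.8). By (A.8) and (A.9), the trajectory is declared atypical if $d(\tau)\le cn$ and $s_\tau(h/\sqrt2)\ge t$, where $t=C\{\sqrt L+\epsilon\sqrt{d(\tau)}\}$. This inequality is equivalent to $\|h\|_\tau^2/2\ge t^2+2t\sqrt{d(\tau)}$, which proves (b). □

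### A.3. Proof of Theorem 3.3(a) and (b)

Rescaling $S$ and $\boldsymbol\Gamma$ leaves the statement unchanged, so assume that $\operatorname{tr}\boldsymbol\Gamma=1$. Condition on all radial factors. For unaffected $k$, the differences $V_k$ and $W_k$ are positive multiples of $G_k$ and $G_k'+h_k$. Here $G_k,G_k'$ are distributed as in Lemma A.1.2, and $h_k=h/\sqrt{S_0^2+S_k^2}$. We work on the events of that lemma for both cases.

Let $\widetilde M_\tau$ denote $M_\tau$ in case (II). The list $\mathbf U$ differs from list (II) in at most $m$ places. For unaffected $k$ and $\tau\ge\tau_*$, Lemma A.1.1(b) and (A.4) give

$$
|O_\tau(G_k;\mathbf U)-\widetilde M_\tau|\le C\big(\sqrt L+\epsilon\widetilde M_\tau\big). \tag{A.10}
$$

More than half of the indices are unaffected and have $\|G_k\|\in[1/\Lambda,\Lambda]$. Hence the median in Step 1 lies between $c\widetilde M_\tau-C\sqrt L$ and $C\widetilde M_\tau+C\sqrt L$. If $c_1$ is small, it follows that $\widehat\tau$ exists, that $\widehat\tau\ge\tau_*$, and that $\widetilde M_{\widehat\tau}\ge c\sqrt n$.

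By (A.10), the list $\widetilde M_{\widehat\tau}\widehat{\mathbf V}$ then satisfies (A.6) for an absolute constant $C_2$. By (A.1), Step 3 does not change if the list, or $W_k$, is multiplied by a positive number. We may therefore apply (A.7)–(A.9).

If $h=0$, then (A.8) rules out (5) for every unaffected $k$. This proves (a).

For (b), put $f(y)=\sqrt{1+y}-1$, so that $s_\tau(h)=\sqrt{d(\tau)}\,f(e_\tau(h))$. As $\zeta$ is small, $\widehat M_\tau\pm b_\tau\asymp\sqrt{d(\tau)}$ and $u_\tau\le C\zeta\sqrt{d(\tau)}$, and likewise for $\tau'$. By (A.9),

$$
\frac{\widehat O_\tau(G_k'+h_k)}{\widehat M_\tau+b_\tau}\ge1+cf(e_\tau(h_k))-C\zeta,\qquad
\frac{\widehat O_{\tau'}(G_k'+h_k)}{\widehat M_{\tau'}-b_{\tau'}}\le1+Cf(e_{\tau'}(h_k))+C\zeta .
$$

Let $C_3$ be the constant in the hypothesis of (b). If $S_k\le s$, then $e_\tau(h_k)\ge C_3\max\{e_{\tau'}(h_k),\zeta\}$. Since $f(y)/\sqrt y$ is increasing and $f(\zeta)\ge\zeta/3$, we get

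$$
f(e_\tau(h_k))\ge\sqrt{C_3}\,\max\{f(e_{\tau'}(h_k)),\,\zeta/3\}.
$$

For large $C_3$, (5) thus holds at every unaffected $k$ with $S_k\le s$. With probability at least $1-e^{-cn}$, at least $2N/3$ indices have $S_k\le s$. As $2N/3-m>N/2$, the proof is complete. □

### A.4. Proof of Theorems 3.2(a) and 3.3(c)

From now on, constants may depend on $\kappa$. Let $T$ be a large integer. Put $k_0=\lfloor cn/T\rfloor$, where by (3) $c$ can be chosen so that $d(\lambda_{Tk_0})$ satisfies the upper restrictions of Theorems 3.1(b) and 3.3(b). By **A**, $\lambda_{k_0}\asymp\lambda_n$, and $r_n(q)\asymp(\lambda_n/\lambda_q)(\sqrt{nL}+\epsilon n)$ for all $q>k_0$.

For Theorem 3.2(a), apply Theorem 3.1. If $q\le k_0$, take $\tau=\lambda_q$, for which $\|h\|_\tau^2\ge D_q^2(h)/2$. If $q>k_0$, take $\tau=\lambda_{k_0}$, for which $\|h\|_\tau^2\ge D_q^2(h)\lambda_q/(2\lambda_{k_0})$.

For Theorem 3.3(c), note that every $h\in\mathcal H_q$ satisfies

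$$
e_{\lambda_k}(h)\asymp k^{-1}D_q^2(h)\min(1,\lambda_q/\lambda_k).
$$

If $q\le k_0$, take $k=\max(q,\lceil CL\rceil)$ and $k'=Tk$. If $q>k_0$, take $k=k_0$ and $k'=\lfloor k_0/T\rfloor$. In both cases, (3) gives $e_{\lambda_{k'}}(h)\le CT^{-1/\kappa}e_{\lambda_k}(h)$, with $C$ independent of $T$. Choose first $T$ large, and then the constants in (4) and in (c). The hypothesis of Theorem 3.3(b) then holds with $\tau=\lambda_k$ and $\tau'=\lambda_{k'}$. □

### A.5. Proof of Theorem 3.2(b)

Let $P=N(0,\boldsymbol\Gamma)$. For a set $I$ of indices, $x_I$ denotes the projection of $x$ on $\operatorname{span}\{\phi_j:j\in I\}$. A *motion* of a finite-dimensional subspace $E$ is a map $g(y)=Ry+u$, where $u\in E$ and $R$ is orthogonal and equal to the identity on $E^\perp$.

Given $p$, define $p_0=p$ and $p_{l+1}=\lfloor p_l/2\rfloor$, and let $\ell$ be the index with $p_\ell=1$. The blocks $I_l=\{j:p_{l+1}<j\le p_l\}$, $0\le l\le\ell$, partition $\{1,\dots,p\}$. Call $x$ *non-degenerate* if $\|\boldsymbol\Gamma^{-1/2}x_{I_l}\|^2\ge a_0p_l$ for every $l$. Since $\mathbb P(\chi^2_k\le tk)\le(et)^{k/2}$, there is an absolute $a_0>0$ for which this has $P$-probability at least $0.99$.

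The next lemma moves a given trajectory by a standardized distance $\eta\sqrt p$, while changing $P$ only by $O(\eta)$.

**Lemma A.5.1.** *Let $B$ be a finite set of indices larger than $p$. Let $x$ be non-degenerate, with $\|\boldsymbol\Gamma^{-1/2}x_B\|\le3\sqrt p$. Let $w=w_B$ satisfy $\|\boldsymbol\Gamma^{-1/2}w\|\le\eta\sqrt p$, where $\eta\le c$. Then there is a motion $g$ of $\operatorname{span}\{\phi_j:j\le p\text{ or }j\in B\}$ such that*

$$
g(x)=x+w,\qquad\|g(0)\|\le\sqrt{\lambda_1},\qquad d_{\rm TV}(P\circ g^{-1},P)\le C\eta .
$$

**Proof.** Put $\bar x=x+w/2$, $\ \xi=\langle w,\bar x\rangle$ and $y_l=\boldsymbol\Gamma^{-1}x_{I_l}/\|\boldsymbol\Gamma^{-1/2}x_{I_l}\|^2$, so that $\langle y_l,\bar x\rangle=1$. With $u\wedge v=u\otimes v-v\otimes u$, define the antisymmetric operator

$$
\mathbf A=w\wedge y_0+\xi\sum_{l<\ell}y_l\wedge y_{l+1}.
$$

The sum telescopes when applied to $\bar x$, giving $\mathbf A\bar x=w-\xi y_\ell$. Therefore

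$$
g(y)=(I-\mathbf A/2)^{-1}\{(I+\mathbf A/2)y+\xi y_\ell\}
$$

maps $x$ to $x+w$. Its linear part is a Cayley transform, and hence is orthogonal.

The assumptions give $\|\boldsymbol\Gamma^{1/2}w\|\le\lambda_p\eta\sqrt p$ and

$$
|\xi|\le C\eta\,p\lambda_p,\qquad\|\boldsymbol\Gamma^{1/2}y_l\|\le\frac{C}{\sqrt{p_l}},\qquad\|\boldsymbol\Gamma^{-1/2}y_l\|\le\frac{C}{\lambda_{p_l}\sqrt{p_l}} .
$$

Let $\widetilde{\mathbf A}=\boldsymbol\Gamma^{-1/2}\mathbf A\boldsymbol\Gamma^{1/2}$, and let $\|\cdot\|_F$ be the Frobenius norm. Each term $u\otimes v$ of $\mathbf A$ contributes at most $\|\boldsymbol\Gamma^{-1/2}u\|\,\|\boldsymbol\Gamma^{1/2}v\|$ to $\|\widetilde{\mathbf A}\|_F$. Since $p_{l+1}\ge p_l/3$ for $l<\ell$, (3) yields

$$
\|\widetilde{\mathbf A}\|_F+\|\xi\boldsymbol\Gamma^{-1/2}y_\ell\|\le C\eta\sum_{l\le\ell}\frac{p\lambda_p}{p_l\lambda_{p_l}}\le C\eta\sum_{l\ge0}2^{-l/\kappa}\le C\eta .
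$$

On standardized scores, $g$ therefore acts as $z\mapsto\mathbf Tz+\widetilde u$, where $\mathbf T-I=(I-\widetilde{\mathbf A}/2)^{-1}\widetilde{\mathbf A}$ and $\|\mathbf T-I\|_F+\|\widetilde u\|\le C\eta$. The Kullback–Leibler divergence of $N(\widetilde u,\mathbf T\mathbf T^{\rm T})$ from $N(0,I)$ is at most $C\eta^2$. Pinsker's inequality gives the total variation bound, and $\|g(0)\|\le\sqrt{\lambda_1}\|\widetilde u\|\le\sqrt{\lambda_1}$. □

Suppose now that $\psi$ satisfies (i) or (ii) for all $\mu$, all $(\phi_j)$ and all $h\in\mathcal H_q$ with $D_q^2(h)\ge\theta r_n(q)$. We derive a contradiction when $\theta$ is small and $n$ is large enough, in particular so that $\theta^2L\ge1$. The constants below do not depend on $\theta$. Both (i) and (ii) imply $\mathbb E\psi(\mathbf Y)\le e^{-L}$ and $\mathbb E\psi(\mathbf Y^h)\ge1/2$.

If $q\le L$, then $r_n(q)\le3L$. Take $h=(3\theta L\lambda_q)^{1/2}\phi_q$. By the Neyman–Pearson lemma, power $1/2$ requires $\sqrt{3\theta L}$ to reach the upper $e^{-L}$ quantile of the standard normal distribution. That quantile exceeds $\sqrt L$, which is a contradiction. So assume that $q>L$.

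*Step 1: symmetrization.* Let $E=\operatorname{span}\{\phi_1,\dots,\phi_q\}$, and let motions act on all entries of a sample. Define $\bar\psi(\mathbf y)=\mathbb E\psi(R\mathbf y+U)$, where $R$ has the Haar distribution on the orthogonal group of $E$ and $U\sim N(0,10^4\lambda_1I_E)$ is independent of $R$. Then $\bar\psi$ is invariant under that group. The total variation bound for a Gaussian shift gives

$$
|\bar\psi(g\mathbf y)-\bar\psi(\mathbf y)|\le0.01\quad\text{for every motion $g$ of $E$ with }\|g(0)\|\le\sqrt{\lambda_1}. \tag{A.11}
$$

Motions preserve the eigenvalues. Moreover, $\bar\psi^+$ is at most the average of $\psi^+$, and $\bar\psi^-$ is at least the average of $\psi^-$. Hence $\bar\psi$ satisfies at $P$ the same requirement as $\psi$.

Let $J=\{j:q/2<j\le q\}$ and $\nu=4\theta r_n(q)/q$. Draw $h\in\mathcal H_q$ with independent $N(0,\nu\lambda_j)$ coordinates. Then $D_q^2(h)\ge\theta r_n(q)$ with probability at least $0.99$. Let $\mathbf Y_{(0)}=\mathbf Y$ be a sample from $P$, and let $\mathbf Y_{(1)}$ be obtained from it by multiplying $(Y_0)_J$ by $\sqrt{1+\nu}$. Since $\mathbf Y_{(1)}$ has the law of $\mathbf Y^h$,

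$$
\mathbb E\bar\psi(\mathbf Y_{(0)})\le e^{-L},\qquad\mathbb E\bar\psi(\mathbf Y_{(1)})\ge0.495. \tag{A.12}
$$

Under (i), the first bound holds for $\bar\psi^+$. Under (ii), the second holds for $\bar\psi^-$.

*Step 2: comparison of the two samples.* If $q\le100n$, put $p=\lfloor q/2\rfloor$ and $B=J$. Otherwise, put $p=10(n+1)$ and $B=\{p+1,\dots,2p\}$, which is disjoint from $J$. In both cases $p\le50n$. Let $Z=Y_0-(Y_0)_B$ and $\Theta=\theta^2(L+\epsilon^2p)$.

We claim that, for $\{i,i'\}=\{0,1\}$, every Borel set $\mathcal Z$ and every Borel set $\mathcal A$ invariant under the orthogonal group of $E$,

$$
\mathbb P(\mathbf Y_{(i)}\in\mathcal A,\,Z\in\mathcal Z)\le0.01+Ce^{C\Theta}\,\mathbb P(\mathbf Y_{(i')}\in\mathcal A,\,Z\in\mathcal Z). \tag{A.13}
$$

Suppose first that $q\le100n$. Then $\nu\le C\theta(\sqrt{L/q}+\epsilon)\le1$, and $Z$ is the same function of either sample. Both Kullback–Leibler divergences between the two laws are at most $q\nu^2/4\le C\Theta$. The positive part of the log-likelihood ratio thus has mean at most $C\Theta+1$. Markov's inequality gives (A.13).

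Suppose next that $q>100n$, and condition on $Y_k-(Y_k)_B$ for all $0\le k\le n$. Let $\mathbf K$ be the Gram matrix of $(Y_0)_B,\dots,(Y_n)_B$. Let $\boldsymbol\Delta$ be the Gram matrix of the $J$-components of $\mathbf Y_{(1)}$ minus that of $\mathbf Y_{(0)}$. The matrix $\boldsymbol\Delta$ is fixed by the conditioning, while $\mathbf K$ is independent of it. Lists in $E$ with equal Gram matrices differ by an orthogonal map. Hence there is a set $\mathcal A'$ of matrices, depending only on the conditioning, such that

$$
\{\mathbf Y_{(i)}\in\mathcal A\}=\{\mathbf K+i\boldsymbol\Delta\in\mathcal A'\},\qquad i=0,1 .
$$

By the polar decomposition of Lebesgue measure (see [21, Theorem 2.1.14]), the density of $\mathbf K$ on the positive definite matrices is

$$
f(\mathbf K)\propto(\det\mathbf K)^{(p-n-2)/2}\int\exp\left\{-\tfrac12\operatorname{tr}\big(\mathbf K\mathbf Q\boldsymbol\Gamma_B^{-1}\mathbf Q^{\rm T}\big)\right\}d\mathbf Q .
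$$

Here $\boldsymbol\Gamma_B=\operatorname{diag}(\lambda_j)_{j\in B}$, and $d\mathbf Q$ is the uniform law on the $(n+1)\times p$ matrices with orthonormal rows. By Hölder's inequality, the integral is log-convex in $\mathbf K$. Put $\boldsymbol\Xi=\mathbf K^{-1/2}\boldsymbol\Delta\mathbf K^{-1/2}$. Whenever $\|\boldsymbol\Xi\|_F\le1/2$, it follows that

$$
\frac{f(\mathbf K+\boldsymbol\Delta)f(\mathbf K-\boldsymbol\Delta)}{f(\mathbf K)^2}\ge\det(I-\boldsymbol\Xi^2)^{(p-n-2)/2}\ge e^{-p\|\boldsymbol\Xi\|_F^2}. \tag{A.14}
$$

The non-zero entries of $\boldsymbol\Delta$ are $\Delta_{00}=\nu\|(Y_0)_J\|^2$ and $\Delta_{0k}=\Delta_{k0}=(\sqrt{1+\nu}-1)\langle(Y_0)_J,(Y_k)_J\rangle$. Using $\sqrt{1+\nu}-1\le\nu/2$, $\ n\le q$ and **A**, we obtain

$$
\mathbb E\|\boldsymbol\Delta\|_F^2\le C(\nu q\lambda_q)^2\le C\Theta\,n\lambda_n^2 .
$$

By P2, the least eigenvalue of $\mathbf K$ is at least $p\lambda_{2p}/4\ge cn\lambda_n$, except with probability $e^{-cn}$. Also, each ratio $f(\mathbf K\pm\boldsymbol\Delta)/f(\mathbf K)$ has mean at most 1. By Markov's inequality, there is an event $\mathcal G$ of probability at least $0.99$ on which both ratios are at most $1000$ and $\|\boldsymbol\Xi\|_F^2\le C\Theta/n\le1/4$.

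On $\mathcal G$, (A.14) gives $f(\mathbf K)\le1000\,e^{C\Theta}f(\mathbf K\pm\boldsymbol\Delta)$ for both signs. Integrate this inequality, with the sign of $i-i'$, over the part of $\mathcal G$ where $\mathbf K+i\boldsymbol\Delta\in\mathcal A'$. After a translation of $\mathbf K$, the right-hand side is at most $1000\,e^{C\Theta}$ times the conditional probability that $\mathbf K+i'\boldsymbol\Delta\in\mathcal A'$. Averaging over the conditioning on $\{Z\in\mathcal Z\}$ proves (A.13).

For $\mathcal A=\{\bar\psi\ge1/4\}$, (A.12) gives

$$
\mathbb P(\mathbf Y_{(1)}\in\mathcal A)\ge0.32,\qquad\mathbb P(\mathbf Y_{(0)}\in\mathcal A)\le4e^{-L}. \tag{A.15}
$$

If $\epsilon^2p\le L$, then $\Theta\le2\theta^2L$, and (A.15) contradicts (A.13) for small $\theta$. It remains to treat the case $\epsilon^2p>L$, in which $1\le\Theta\le2\theta^2\epsilon^2p$.

*Step 3: replacing trajectories.* Concentration of measure was used to construct contaminations by Mahloujifar et al. [18]. Here we combine it with Lemma A.5.1, because the examined trajectory cannot be altered.

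For an invariant set $\mathcal A$, let $\mathcal A^\sharp$ consist of the samples that can be brought into $\mathcal A$ by replacing at most $m$ of their last $n$ entries and then applying a motion as in (A.11). We claim that

$$
\mathbb P(\mathbf Y_{(i')}\in\mathcal A^\sharp)\ge\mathbb P(\mathbf Y_{(i)}\in\mathcal A)-0.1. \tag{A.16}
$$

Let $\pi_0=0.01/(Ce^{C\Theta})$, with the constants of (A.13). Apply (A.13) to the set $\mathcal Z$ on which $\mathbb P(\mathbf Y_{(i')}\in\mathcal A\mid Z)<\pi_0$. It follows that, with probability at least $\mathbb P(\mathbf Y_{(i)}\in\mathcal A)-0.03$, the element $Z$ is non-degenerate and

$$
\mathbb P(\mathbf Y_{(i')}\in\mathcal A\mid Z)\ge\pi_0 .
$$

Fix such a $Z$. Define $t>0$ by $t^2=\log(200/\pi_0)$, so that $t\le C\theta\epsilon\sqrt p$.

Let $z=\boldsymbol\Gamma^{-1/2}(Y_0)_B$. The set of values of $z$ with $\mathbb P(\mathbf Y_{(i')}\in\mathcal A\mid Z,z)\ge\pi_0/2$ has Gaussian measure at least $\pi_0/2$. By P3 and P1, with probability at least $0.98$, some point $z'$ of this set is within $2t$ of $z$, and $\|z\|\le2\sqrt p$. Fix such $z$ and $z'$, and let $x$ and $x'$ be the corresponding values of the first entry of $\mathbf Y_{(i')}$.

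Recall that $\nu\le1$ when $B=J$. Hence Lemma A.5.1 applies to $x$ and $w=x'-x$, with $\eta=C\theta\epsilon$. For small $\theta$, it gives a motion $g$ of $E$ with $g(x)=x'$ and $d_{\rm TV}(P\circ g^{-1},P)\le\epsilon/200$.

Couple $g(Y_1),\dots,g(Y_n)$ with an i.i.d. sample $Y_1',\dots,Y_n'$ from $P$, so that the expected number of discrepancies is at most $m/200$. With probability at least $0.99$, there are at most $m/2$ of them. The section of $\mathcal A$ at $x'$ has $P^{\otimes n}$-measure at least $\pi_0/2$. By P3, with probability at least $0.99$, the list $(Y_k')$ is within Hamming distance $t\sqrt n\le m/2$ of that section.

When both events occur, the sample $(x',g(Y_1),\dots,g(Y_n))$ enters $\mathcal A$ after at most $m$ replacements. Applying $g^{-1}$ shows that $\mathbf Y_{(i')}\in\mathcal A^\sharp$. This event does not involve the choices of $z'$ and $g$, so the conditional bounds can be integrated, and (A.16) follows.

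*Step 4: conclusion.* Under (i), take $\mathcal A=\{\bar\psi\ge1/4\}$ and $i=1$. By (A.11), (A.15) and (A.16), we have $\bar\psi^+(\mathbf Y_{(0)})\ge0.24$ with probability at least $0.22$. This contradicts $\mathbb E\bar\psi^+(\mathbf Y_{(0)})\le e^{-L}$.

Under (ii), take $\mathcal A=\{\bar\psi\le0.1\}$ and $i=0$. By (A.12), $\mathbb P(\mathbf Y_{(0)}\in\mathcal A)\ge0.99$. By (A.11) and (A.16), we have $\bar\psi^-(\mathbf Y_{(1)})\le0.11$ with probability at least $0.89$. Thus $\mathbb E\bar\psi^-(\mathbf Y_{(1)})\le0.22$, which contradicts the lower bound $0.495$. □
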